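# The time-dependent traveling salesman polytope has extension complexity $2^{n-o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponential growth rate of the smallest linear program for the directed time-dependent traveling salesman problem, in which the cost of a leg depends on its position in the tour. The recursion of Bellman, Held and Karp gives an extended formulation with at most $n^22^n$ inequalities. We show that every extended formulation has $2^{n-o(n)}$ inequalities. For each $\delta>0$ and large $n$, the lower bound $2^{(1-\delta)n}$ holds even if the cost matrix changes only a sufficiently large constant number of times along the tour. It also holds for relaxations that are accurate to within a given constant factor on 0–1 costs. We then obtain corresponding bounds for partitions into a large constant number of separately priced $p$-cycles, for the generalized traveling salesman polytope with clusters of large constant size, and for set partitioning with sets of large constant size.

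*Keywords:* $p$-cycle; Time-dependent traveling salesman; Extended formulation; Dynamic programming

## 1. Introduction

This paper asks whether a linear program can be exponentially smaller than the dynamic program that runs over all subsets of the cities. Hartmann and Özlük [11] studied the $p$-cycle polytope $Q^n_p$, the convex hull of the simple directed cycles with $p$ arcs in the complete digraph $K_n$, as a tool for solving the traveling circus problem. They name two classical problems which that model contains: the time-dependent and the (equality) generalized traveling salesman problems. We show that for both, no linear description improves on the base 2 of dynamic programming, whatever additional variables it uses.

The recursion of Bellman [3] and Held and Karp [12] becomes a linear program of size $2^nn^{O(1)}$ by a standard construction (see [17]). Jerrum and Snir [13] showed that the recursion is optimal among $(\min,+)$ circuits, but linear programs can be exponentially smaller than such circuits, as the assignment problem shows. Yannakakis [24] proved an exponential lower bound for symmetric formulations of the traveling salesman polytope. Without symmetry, Fiorini et al. [8] obtained $2^{\Omega(\sqrt n)}$ and Rothvoß [23] obtained $2^{\Omega(n)}$. Pelleriti and Pokutta [18] recently proved bounds of the form $2^{\Omega(n)}$ for approximate and semidefinite formulations. These results carry over to the time-dependent problem, but they leave the base of the exponential undetermined. For the correlation polytope, Kaibel and Weltge [16] gave the explicit lower bound $1.5^n$, to be compared with the upper bound $2^n$. To our knowledge, the correct base has not previously been found for a traveling salesman polytope. Our argument needs a large constant number of different cost matrices, so it does not determine the base for the ordinary traveling salesman polytope or for $Q^n_p$ itself.

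The proof uses a separating hyperplane and examines a bounded part of the instance at a time. In this it follows Rothvoß [23], and through him Razborov [22]; the conditioning that isolates this part is as in Bar-Yossef et al. [2]. Our inequalities are modular relatives of the parity inequalities in [9,14]. Testing a factorization against a locally nonnegative signed measure is an idea of Chan et al. [6], and the decomposition into dense pieces is adapted from Göös et al. [10]. The argument in [23] applies when a term of the factorization carries very little information per city. Here we must allow almost one full bit per city, and at one bit the conclusion becomes false.

Section 2 states the main theorem, introduces the inequalities and reduces the theorem to a bound on nonnegative rank. Section 3 proves that bound. Section 4 applies it to related polytopes.

## 2. Basic results

A *tour* of the cities $N=\{1,\dots,n\}$ is a directed Hamilton cycle, traversed from city 1. For $T\le n$, its $i$th leg belongs to *period* $\lceil iT/n\rceil$. Let $x^\tau$ be the incidence vector of the legs in period $\tau$, and let $P^n_T$ be the convex hull of the vectors $(x^1,\dots,x^T)$ of all tours. Then $P^n_1=Q^n_n$ is the asymmetric traveling salesman polytope, and $P^n_n$ is the polytope of the time-dependent problem of Picard and Queyranne [19].

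The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. For $0<\theta\le1$, let $\operatorname{xc}_\theta(P)$ be the least extension complexity of a polyhedron $R\supseteq P$ such that
$$\min_{x\in R}cx\ \ge\ \theta\min_{x\in P}cx\qquad\text{for every 0–1 vector }c$$
(compare [5]). Clearly $\operatorname{xc}_\theta(P)\le \operatorname{xc}(P)$.

Throughout, logarithms have base 2, $[r]=\{1,\dots,r\}$, $a(S)=\sum_{v\in S}a_v$, and $|z|$ is the number of nonzero entries of a vector $z$. The *density* of a subset of a finite set is the fraction of the elements that it contains.

**Theorem 1.** *For every $\delta>0$ and $0<\theta\le 1$ there is $T_0$ such that, for each fixed $T\ge T_0$ and all sufficiently large $n$,*
$$2^{(1-\delta)n}\le \operatorname{xc}_\theta(P^n_T)\le \operatorname{xc}(P^n_T)\le n^22^n .$$

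The lower bound comes from one class of valid inequalities. Let $q$ be a prime and $V$ a linearly ordered set. A *labeling* $\omega=(a,L)$ gives each $v\in V$ a *charge* $a_v\in\mathbb Z_q$ and a *table* $L_v\in\mathbb Z_q^T$, subject to $a(V)=1$. We think of $v$ as being entered in period $\tau$ with label $L_v(\tau)$ and left with label $L_v(\tau)+a_v$.

**Lemma 2.** *Let $T\ge2$, let $\omega$ be a labeling of $V\subseteq N\setminus[T]$, and put $a_v=0$ and $L_v=0$ for $v\notin V$. Set $c^\tau_{uv}=1$ if*
$$L_u(\tau)+a_u\ne L_v(\tau),\tag{1}$$
*or if $u\in[T]$ and $u\neq\tau$, or if $v\in[T]$ and $v\not\equiv\tau+1 \pmod T$. Otherwise set $c^\tau_{uv}=0$. Then $cx\ge1$ is valid for $P^n_T$.*

**Proof.** In a tour of cost zero, each city $\tau\in[T]$ is entered in period $\tau-1$ (mod $T$) and left in period $\tau$. These cities therefore occupy all the boundaries between periods, and every other city is entered and left in the same period. Give each city the label that it has in the period in which it is left. Along each leg $(u,v)$ the label increases by $a_u$. Hence $a(V)=0$, a contradiction. □

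Suppose that $|V|=n_0=mk$. A *plan* $X$ is a sequence of *blocks* $(S_j,\tau_j)$, $j\in[m]$, where the $S_j$ partition $V$ into $k$-sets and $\tau_j\in[T]$. A labeling *fits* the block $(S,\tau)$ if
$$L_v(\tau)=\sum_{u\in S,\ u<v}a_u\qquad(v\in S),$$
and it fits a plan if it fits every block. Let $z(\omega,X)=(a(S_1),\dots,a(S_m))$. A function or set of plans is *symmetric* if it is invariant under reordering the blocks.

**Theorem 3.** *For every $\varepsilon>0$ and $0<\theta\le1$ there is a prime $q$ such that the following holds when $k$, then $T$, and then $m$ are taken sufficiently large. Let $\mathcal X$ be a symmetric set of plans of density at least $1/2$. Let $M(\omega,X)\in[0,2n_0]$ be defined for all labelings $\omega$ and all $X\in\mathcal X$, and be symmetric in $X$. Suppose that*
$$M(\omega,X)=|z(\omega,X)|-\theta\qquad\text{whenever $\omega$ fits $X$.}$$
*Then $M$ has nonnegative rank at least $2^{(1-10\varepsilon)n_0}$.*

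We prove this in Section 3.

**Proof of Theorem 1.** Tours correspond to source–sink paths in the acyclic network whose states record the set of visited cities and the current city. A state determines the period of the next leg. Hence $P^n_T$ is a linear image of the unit flow polytope of this network, which has at most $n^22^n$ arcs.

For the lower bound take $\varepsilon=\min(\delta,1)/20$, $m=\lfloor(1-\varepsilon)n/k\rfloor$ and $V\subseteq N\setminus[T]$ of size $mk$. Let $\mathcal X$ consist of the plans that assign fewer than $\lfloor n/T\rfloor$ cities to each period. Its density tends to 1 by the law of large numbers.

Turn $X\in\mathcal X$ into a tour as follows. Period $\tau$ starts at city $\tau$. It visits the blocks with $\tau_j=\tau$ in the order of their least elements, each in increasing order, and it is completed with the least unused cities outside $V\cup[T]$. If $\omega$ fits $X$, every block is entered with label 0. The only legs with nonzero cost are then those leaving a block with $a(S_j)\ne0$, so the tour costs $|z(\omega,X)|$.

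Let $R$ be as in the definition of $\operatorname{xc}_\theta$. By Lemma 2, the inequalities $cx\ge\theta$ are valid for $R$. By Farkas' lemma, the matrix of their slacks at these tours has nonnegative rank at most $\operatorname{xc}(R)+1$ (see [5,24]). Theorem 3 applies to this matrix. □

## 3. The lower bound

We may assume that $1/\varepsilon$ is an integer and at least 20. Put $\Lambda=32/\varepsilon$, and choose $\gamma>0$ and a prime $q$ with
$$6\gamma(1+2\Lambda/\varepsilon)\le2^{-2\Lambda-2},\qquad \log q\ge 400/(\varepsilon\gamma^2).\tag{2}$$
Lemma 4 will supply constants $d^*$ and $b_d$, which determine a small number $\eta$. We then choose
$$W,\quad k,\quad \Theta,\quad \Theta',\quad T,\quad m$$
in this order, each sufficiently large in terms of everything before it. We write $e(t)=\exp(2\pi it/q)$.

The aim is a linear functional that is negative on $M$ and almost nonnegative on every term of a nonnegative factorization of $M$.

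### 3.1. A signed measure

Let $H$ be the set of $z\in\mathbb Z_q^W$ whose entries sum to 1, and let $\mu_\infty$ be the uniform distribution on $H$. For $d\ge1$ define $\mu_d$ as follows. Starting from $z=0$, make $d$ independent draws, each of which adds a uniform element of $\mathbb Z_q$ to a uniform coordinate. Then condition on $z\in H$.

A *shape* is a partition of $[W]$ into a possibly empty set $J$ and parts $C_0,\dots,C_l$ with
$$|J|\le W/\Lambda,\qquad |C_0|\ge(1+\varepsilon)W/2,\qquad |C_i|\ge2^{-\Lambda}W\quad(0\le i\le l).$$
A function of $z$ is *coarse* if, for some shape, it depends only on $z_J$ and the sums $z(C_i)$.

**Lemma 4.** *There are real numbers $b_1,\dots,b_{d^*}$, depending only on $\varepsilon,\theta,q$, such that for all large $W$ the signed measure $\Psi=\sum_d b_d\mu_d+W^{-2}\mu_\infty$ satisfies*

(i) *$\Psi(f)\ge W^{-2}\mu_\infty(f)$ for every coarse $f\ge0$;*

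(ii) *$\Psi(|z|-\theta)\le-\theta/2$.*

**Proof.** The closed complex $\varepsilon/4$-neighborhoods of $[0,(1-\varepsilon)/2]$ and $[(1+\varepsilon)/2,1]$ are disjoint convex sets. By Runge's theorem, for every $\kappa>0$ there is a real polynomial $G(h)=\sum_{d\ge1}g_dh^d$ that is within $\kappa$ of 0 on the first set and within $\kappa$ of 1 on the second. Put $\Psi_0=\sum g_d\mu_d$.

Fix a shape and let $\rho=|J|/W$. For (i) it suffices to treat the indicator $f$ of an event $\{z_J=\zeta,\ z(C_i)=t_i\ (0\le i\le l)\}$ contained in $H$. Let $u_j$ be the probability that $j$ draws falling in $J$ produce $\zeta$. For $\xi\in\mathbb Z_q^{l+1}$ let $h_\xi=\sum_{i:\,\xi_i=0}|C_i|/W$. Expand the conditions on the sums $z(C_i)$ in characters. A draw in $C_i$ contributes the mean value 1 if $\xi_i=0$ and 0 otherwise, so
$$\Psi_0(f)=q^{-l}\sum_\xi e(-\xi\cdot t)\sum_j\frac{G^{(j)}(h_\xi)}{j!}\rho^ju_j .$$
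Here $h_\xi$ lies in the second interval if $\xi_0=0$ and in the first otherwise. If $G$ were exactly 0 and 1 on the two neighborhoods, the right side would equal $u_0$ or 0. Cauchy's estimates therefore give
$$\Psi_0(f)\ge-q\kappa\sum_{j\le\deg G}(4\rho/\varepsilon)^ju_j.$$

Choose $j_0$ with $2^\Lambda(1-2^{-\Lambda})^{j_0}\le1/2$ and let $d_j=\Lambda j+j_0$. Consider the event that exactly $j$ of $d_j$ draws fall in $J$ and every part $C_i$ receives a draw. It shows that
$$\mu_{d_j}(f)\ge\tfrac12q^{-l}\binom{d_j}{j}\rho^j(1-\rho)^{d_j-j}u_j\ge c_0\,(8\rho/\varepsilon)^ju_j,$$
where $c_0=\frac12 4^{-j_0}q^{-2^\Lambda}$. Hence (i) holds if we define the $b_d$ by
$$\sum_d b_d\mu_d=\Psi_0+\frac{q\kappa}{c_0}\sum_{j\le\deg G}2^{-j}\mu_{d_j}.$$

As $W\to\infty$ we have $\mu_d(|z|)\to d(1-1/q)$ for $d\ge2$, while $\mu_1(|z|)=1$. Thus
$$\Psi_0(|z|-\theta)\to(1-1/q)G'(1)+G'(0)/q-\theta G(1)=-\theta+O(\kappa).$$
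The other terms of $\Psi$ add at most $(q\kappa/c_0)\sum_j2^{-j}d_j+1/W$. So (ii) holds for small $\kappa$ and large $W$. □

Let $\Psi^-=\sum_{b_d<0}|b_d|\mu_d$ and let $b$ be its total mass, which does not depend on $W$. Then $\Psi+\Psi^-$ is a nonnegative measure, and $|z|\le d^*$ on the support of $\Psi^-$. We set
$$\eta=\min\{1/10,\ \theta/(100d^*b)\}.$$
Given a family of expectations $\mathbb E_z$ indexed by $z\in H$, we write $\Psi(F)=\sum_z\Psi(z)\,\mathbb E_zF$, and similarly for $\Psi^-$.

### 3.2. A bounded number of blocks

In this section there are no tables or periods. Let $U$ be a set of $B=Wk$ elements, and let $\mathcal S$ be the set of its ordered partitions $\sigma=(S_1,\dots,S_W)$ into $k$-sets. Let $\mathbb E_z$ be the average over the pairs $(a,\sigma)\in\mathbb Z_q^U\times\mathcal S$ with $a(S_j)=z_j$ for all $j$.

The base 2 enters through the next lemma. The reason is that a partition with entropy less than one bit has a part containing a majority.

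**Lemma 5.** *Every $\mathcal Y\subseteq\mathcal S$ has a subset $\mathcal Y^0$, of density at most $2^{-(1-2\varepsilon)B}$ in $\mathcal S$, such that*
$$\Psi\big(\mathbf 1_{\mathcal A\times(\mathcal Y\setminus\mathcal Y^0)}\big)\ge0$$
*for every $\mathcal A\subseteq\{a:a(U)=1\}$ of density at least $q^{-\gamma B}$ in $\mathbb Z_q^U$.*

**Proof.** A *cell* is a subset of $\mathcal S$ obtained by taking a partition of $[W]$ and prescribing $\bigcup_{j\in C}S_j$ for each of its parts $C$. Its *price* is
$$(1-\varepsilon)k\sum_C|C|\min\{\log(W/|C|),\Lambda\}.$$
While the remainder of $\mathcal Y$ has density greater than $2^{-(1-2\varepsilon)B}$, choose a cell that maximizes $2^{-\text{price}}$ times the density of the remainder within the cell. Remove the remainder's intersection with this cell as one *piece*. Let $\mathcal Y^0$ be what is left at the end. It suffices to prove the inequality for a single piece $\mathcal Y_1$.

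Comparison with the cell $\mathcal S$ shows that the chosen price is at most $(1-2\varepsilon)B$. Writing $p_C=|C|/W$, we obtain
$$\sum_Cp_C\min\{\log(1/p_C),\Lambda\}\le1-\varepsilon.$$
The largest $p_C$, say $p_0$, therefore exceeds $1/2$. Since the binary entropy of $p_0$ is at least $2(1-p_0)$, so is the left side, and thus $p_0\ge(1+\varepsilon)/2$. The parts with $p_C<2^{-\Lambda}$ have total size at most $W/\Lambda$. Taking their union as $J$ gives a shape.

*Claim.* Suppose that $\xi\in\mathbb Z_q^W$ is not constant on some part $C$ of this shape. For $(a,\sigma)$ uniform in $\mathcal A\times\mathcal Y_1$, the mean of $e(\sum_j\xi_ja(S_j))$ tends to 0 as $k\to\infty$, uniformly in $\mathcal A$ and $\mathcal Y_1$.

The claim implies the lemma. Let $f$ be the probability mass function of $(a(S_j))_j$, and let $\bar f$ be its average over the vectors with the same $z_J$ and the same sums $z(C_i)$. Then $\bar f$ is coarse and has mass 1 on $H$, and Fourier inversion gives $\max|f-\bar f|=o(1)$. By Lemma 4(i), $\Psi(f)\ge W^{-2}/|H|-o(1)\ge0$. Finally, $\Psi(\mathbf 1_{\mathcal A\times\mathcal Y_1})$ is a positive multiple of $\Psi(f)$.

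To prove the claim, define $y\in\mathbb Z_q^U$ by $y_v=\xi_j$ for $v\in S_j$. Its restriction to the prescribed set $\bigcup_{j\in C}S_j$ is a string of length $\ell=|C|k\ge2^{-\Lambda}B$, in which each symbol $i$ occurs a fixed number $\ell_i$ of times. Let $A$ be the number of arrangements of these symbols, and put
$$\ell'=\ell-\max_i\ell_i,\qquad \Delta=\sum_i\ell_i\min\{\log(\ell/\ell_i),\Lambda\}.$$
Then $k\le\ell'\le\Delta\le(\Lambda+2)\ell'$. Prescribing the string gives a smaller cell whose price is higher by at most $(1-\varepsilon)\Delta$. By maximality,
$$\text{each string has probability at most }2^{(1-\varepsilon)\Delta}/A.\tag{3}$$

Let $g=\lfloor6\gamma B\rfloor$, and let $A'$ be the number of distinct prefixes of length $g$ of the arrangements. We show that
$$A'/A\le k^{O(1)}2^{-(1-\varepsilon/2)\Delta}.\tag{4}$$
First suppose that $\ell'\ge2\Lambda g/\varepsilon$. At most $\prod(\ell/\ell_i)^{g_i}$ prefixes have symbol counts $g_i$, whereas $A\ge k^{-O(1)}\prod(\ell/\ell_i)^{\ell_i}$. So $A'/A\le k^{O(1)}2^{-\Delta+\Lambda g}$, which gives (4). Now suppose that $\ell'<2\Lambda g/\varepsilon$. Every prefix extends to an arrangement that has only the most frequent symbol after position $g+\ell'$. By (2),
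$$A'/A\le\binom{g+\ell'}{\ell'}\Big/\binom{\ell}{\ell'}\le\Big(\frac{g+\ell'}{\ell}\Big)^{\ell'}\le2^{-(\Lambda+2)\ell'},$$
which again gives (4).

Reveal the string one position at a time. For a small constant $h>0$, call a position *open* if, given the earlier ones, no symbol has probability greater than $1-h$. By Azuma's inequality, with probability $1-o(1)$ at most $2hB$ of the other positions deviate from their most likely symbol. For $h$ small in terms of $\varepsilon,q,W$, these deviations can be specified in at most $2^{\varepsilon k/4}$ ways. A string is determined by its deviations and the sequence of symbols at its open positions. By (3) and (4), the probability of having at most $g$ open positions is therefore at most
$$o(1)+k^{O(1)}2^{\varepsilon k/4-\varepsilon\Delta/2}=o(1).$$

We now pass to sums of independent copies, as in Bourgain [4]. Let $\bar y=y^1+\dots+y^r-y^{r+1}-\dots-y^{2r}$, where $r$ is a large constant, and reveal the $2r$ strings in parallel. With probability $1-o(1)$ each has at least $6\gamma B$ open positions. In that case at least $3\gamma B$ positions are open in at least $6\gamma r$ of the copies. Since $q$ is prime, each open copy shrinks every nontrivial Fourier coefficient by a factor bounded away from 1. So for large $r$, at such a position no value of $\bar y_v$ has conditional probability above $2/q$. Whether a position is of this kind is known before it is revealed. It follows that for every set $\mathcal B\subseteq\mathbb Z_q^U$,
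$$\Pr(\bar y\in\mathcal B)\le o(1)+|\mathcal B|(2/q)^{3\gamma B}.\tag{5}$$

Suppose that the mean in the claim has modulus at least a constant $\kappa>0$, and put $\hat{\mathcal A}(y)=\mathbb E_{a\in\mathcal A}\,e(a\cdot y)$. Then
$$\mathbb E\,\hat{\mathcal A}(\bar y)=\mathbb E_{a\in\mathcal A}\,|\mathbb E_y\,e(a\cdot y)|^{2r}\ge\kappa^{2r}.$$
Thus $\bar y$ lies in $\mathcal B=\{|\hat{\mathcal A}|\ge\kappa^{2r}/2\}$ with probability at least $\kappa^{2r}/2$. Parseval's identity gives $|\mathcal B|\le4\kappa^{-4r}q^{\gamma B}$. For large $k$ this contradicts (5). □

For a nonnegative function $f$ on a finite set, its *truncation at density $\lambda$* is $\min(f,s)$, where $s$ is the largest number for which $\{f\ge s\}$ has density at least $\lambda$. It differs from $f$ on a set of density less than $\lambda$. It is a nonnegative combination of indicators of sets of density at least $\lambda$, and so its maximum is at most $1/\lambda$ times its mean.

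**Corollary 6.** *Let $\bar\alpha\ge0$ be supported on $\{a:a(U)=1\}$, and let $\bar\beta\ge0$ be a function on $\mathcal S$. There are a set $\mathcal L\subseteq\mathbb Z_q^U$ of density at most $q^{-\gamma B}$ and sets $\mathcal L(a)\subseteq\mathcal S$ of density at most $2^{-(1-3\varepsilon)B}$ such that*
$$\Psi(\bar\alpha\bar\beta)\ge-\Psi^-\big(\bar\alpha\bar\beta\,\mathbf 1[a\in\mathcal L\text{ or }\sigma\in\mathcal L(a)]\big)-2\eta\,\Psi^-(\bar\alpha\bar\beta).$$

**Proof.** Truncate $\bar\alpha$ at density $q^{-\gamma B}$, and let $\mathcal L$ be the set on which it changes. Round the positive values of $\bar\beta$ down to powers of $1+\eta$. For each resulting level set $\mathcal Y$, replace the values on $\mathcal Y^0$ by zero. By Lemma 5, $\Psi$ is nonnegative on the product of the two modified functions. Hence $\Psi(\bar\alpha\bar\beta)$ is at least minus the $\Psi^-$-mass removed, of which the rounding accounts for at most $\eta\Psi^-(\bar\alpha\bar\beta)$.

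Fix $a$, and consider the highest level containing a $\sigma$ for which $(a,\sigma)$ has positive $\Psi^-$-weight. Ratios of positive weights are bounded independently of $k$, and $\log|\mathcal S|=O(k)$. So this level and the next $O(k)$ levels carry all but an $\eta$ share of the mass belonging to $a$. Let $\mathcal L(a)$ be the union of their sets $\mathcal Y^0$. □

### 3.3. Windows

We return to plans with $m$ blocks. For $z\in H$, let $\mathbb E_z$ be the average over the fitting pairs $(\omega,X)$ with $z(\omega,X)=(z,0,\dots,0)$. Under $\mathbb E_z$ the plan is uniform. Let $\mu$ be the mixture of these distributions with weights $\Psi^-/b$.

Put $s=(1-9\varepsilon)n_0$. In this section and in Lemma 8 we fix nonnegative functions $F_1,F_2$, with $F_2$ symmetric, such that
$$F(\omega,X)=F_1(\omega)F_2(X)\le1,\qquad \mu(F)\ge2^{-s}.\tag{6}$$
Let $\nu=F\mu/\mu(F)$, so that $\nu\le2^s\mu$.

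The first $W$ blocks form the *window*. Their union is $U$, and their sets form $\sigma\in\mathcal S$. For an integer $t$ to be chosen, the next $t$ blocks are *near* and the rest are *far*. The *environment* $\mathcal E$ consists of $U$, the near blocks, and the labeling of the elements of the far blocks.

For each $z$ in the support of $\Psi^-$, fix a set $D\subseteq[W]$ of size $d^*$ that contains the support of $z$, and call these blocks *marked*. Let $\mathcal M$ consist of $z$, the marked blocks, and the labeling of their elements. Given $z$, the measure $\nu$ is invariant under all permutations of the unmarked blocks.

**Lemma 7.** *There is $t\in[\varepsilon m,2\varepsilon m]$ for which the following hold under $\nu$.*

(i) *A subset of $\mathcal S$ of density at most $2^{-(1-4\varepsilon)B}$, chosen as a function of $(\mathcal E,\mathcal M,a_U)$, contains $\sigma$ with probability at most $\eta$.*

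(ii) *A subset of $\mathbb Z_q^U$ of density at most $q^{-\gamma B/2}$, chosen as a function of $(\mathcal E,\mathcal M)$, contains $a_U$ with probability at most $\eta$.*

(iii) *Consider either the period, or the $k$-tuple of tables, of the $i$th unmarked window block. A set of values of density at most $k/\Theta$, chosen as a function of $\mathcal E$ and all the other data of the window, contains it with probability at most $\eta/W$.*

**Proof.** We choose $t$ by the conditioning argument of Raghavendra and Tan [21]. Given $(\omega,\mathcal M)$, the unmarked blocks are exchangeable. Let $h_t$ be the entropy of one of them given $\omega$, $\mathcal M$ and $t$ others. This sequence is nonincreasing and is $O(\log m)$. Hence some $t\in[\varepsilon m,2\varepsilon m]$ has $h_t-h_{t+W}=O(\log m/m)$.

Let $\mathcal H$ consist of $\omega$, $\mathcal M$ and the near blocks. The remaining $m'=m-t-d^*$ blocks partition a set $V'$. Given $\mathcal H$, their sets have a common distribution $P_{\mathcal H}$. The mean relative entropy between the joint law of the unmarked window sets and the product of their marginals is at most $W(h_t-h_{t+W})$. By Pinsker's inequality, replacing these sets by independent samples from $P_{\mathcal H}$ changes the probability of any event involving them and $\mathcal H$ by $o(1)$.

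(i) For a $k$-set $S\subseteq V'$ define
$$w(S)=\min\Big\{\max\Big\{\binom{|V'|}{k}P_{\mathcal H}(S),\,1\Big\},\ 2^{k\sqrt W}\Big\},$$
and take $w=1$ if $\mathcal H$ has $\nu$-probability zero. The uniform mean of $w$ is at most 2.

We first show that a uniform partition $(S'_1,\dots,S'_{m'})$ of $V'$ satisfies
$$\mathbb E\prod_jw(S'_j)\le3^m,\tag{7}$$
using a random order as in Radhakrishnan [20]. Let $\bar w_j$ be the mean of $w$ over the $k$-subsets of $S'_1\cup\dots\cup S'_j$. Revealing the sets from last to first gives $\mathbb E\prod_jw(S'_j)/\bar w_j=1$. Now fix the unordered partition. A random $k$-subset of the union of $j$ random sets meets $k$ different sets with probability $1-O(1/j)$. Given this, it is uniform among all such subsets of $V'$. Thus $\bar w_j$ has mean at most $2+O(1/j)$ over the orderings. By Jensen's inequality, the mean of $1/\prod\bar w_j$ is at least $1/\prod(2+O(1/j))\ge3^{-m}$. This proves (7).

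Let $\mu'$ be obtained from $\mu$ by resampling the charges and tables on $V'$ uniformly and independently. Under $\mu'$, the partition of $V'$ is uniform given $\mathcal H$. For each remaining block let $R_j$ be $q^k$ times the fraction of $\tau\in[T]$ for which $\omega$ fits $(S_j,\tau)$. As a law for $\mathcal H$ and the partition, $\mu$ has density at most $\prod_j qR_j$ with respect to $\mu'$.

Under $\mu$ the $R_j$ are independent, are bounded by $q^k$, and tend to 1 in probability as $T\to\infty$. We may therefore assume that $\mathbb E R_j^{2k+1}\le2$, whence $\mu(\prod R_j>2^m)\le2^{-2n_0}$. So every event $\mathcal G$ determined by $\mathcal H$ and the partition has
$$\nu(\mathcal G)\le2^s(2q)^m\mu'(\mathcal G)+2^{-n_0}.$$
Together with (7) and Markov's inequality, this shows that with $\nu$-probability $1-o(1)$ the remaining blocks satisfy
$$\sum_j\log w(S_j)\le s+m\log(8q)\le(1-6\varepsilon)km'.$$
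The unmarked window blocks are a uniform sample from the remaining blocks, and $0\le\log w\le k\sqrt W$. By Chebyshev's inequality,
$$\sum_{j\in[W]\setminus D}\log w(S_j)\le(1-5\varepsilon)B\tag{8}$$
except with probability $o(1)+1/(\varepsilon^2\sqrt W)$.

Given $\mathcal H$, the subset in (i) depends only on $U$. We bound the probability that independent samples from $P_{\mathcal H}$ are disjoint, satisfy (8), and give a $\sigma$ in this subset. By (8), the set $I$ of indices with $w(S_j)=2^{k\sqrt W}$ has size at most $\sqrt W$. For fixed $I$, replacing the samples outside $I$ by uniform $k$-sets reduces the probability of each outcome in question by a factor of at most $2^{(1-5\varepsilon)B}$. After the replacement, condition on disjointness, on $U$, and on the sets indexed by $I\cup D$. Then $\sigma$ is uniform on a subset of $\mathcal S$ of density at least
$$\binom Bk^{-\sqrt W-d^*}\ge(3W)^{-k(\sqrt W+d^*)}\ge2^{-\varepsilon B/2}.$$
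Summing over $I$ bounds the probability by
$$2^W\,2^{(1-5\varepsilon)B}\,2^{-(1-4\varepsilon)B}\,2^{\varepsilon B/2}=2^{W-\varepsilon B/2}.$$
For large $W$, $k$ and $m$, the error terms total less than $\eta$.

(ii) Condition on $\mathcal M$, on the far blocks and their labeling, and on the unordered collection of the other $t'=t+W-d^*$ blocks. The unmarked window is a uniform sample from this collection, independent of the labeling. Under $\mu$, the charge vectors of these blocks are independent and uniform on sets of size $Q=q^{k-1}$. Except with $\nu$-probability $1/m$, their conditional law under $\nu$ is at most $m2^s$ times uniform.

Decompose this law as in [10]. While mass at least $1/m$ remains, choose a maximal set $I$ of blocks on which some value has probability at least $Q^{-(1-\gamma/9)|I|}$ within the remainder. Remove the outcomes with that value as one piece. We have $Q^{\gamma|I|/9}\le m^22^s$, so $|I|\le\gamma t'/18$ by (2). By maximality, within the piece the law on any $i$ blocks outside $I$ is at most $Q^{\gamma i/9}$ times uniform.

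Except with probability $O(1/(\gamma W))$, the window contains at most $\gamma W/9$ blocks of $I$. The law of its unmarked charges is then at most $Q^{2\gamma W/9}$ times uniform. The subset in (ii) has uniform conditional probability at most $q^{-\gamma B/2+d^*k+W}\le Q^{-\gamma W/3}$. So it is hit with probability at most
$$2/m+O(1/(\gamma W))+Q^{-\gamma W/9}\le\eta.$$

(iii) Call the difference between the maximum possible entropy of a variable and its entropy its *deficit*. Given all sets and charges, the periods and tables are uniform under $\mu$ on a set of density $q^{-n_0}$. Their joint conditional deficit under $\nu$ is therefore at most $n_0(1+\log q)$. The same bound holds for any subcollection given all the other data.

Take as the subcollection either the tables of our block and of the near blocks, or the periods of our block and of the far blocks. Neither is part of $\mathcal E$, and each involves at least $\varepsilon m$ blocks. By symmetry and subadditivity of entropy, our block has deficit at most $\Delta_0=k(1+\log q)/\varepsilon$ given everything outside the subcollection. By Fano's inequality, a set of density $k/\Theta$ contains its value with probability at most $(\Delta_0+1)/\log(\Theta/k)$. This is at most $\eta/W$ for a $\Theta$ that does not depend on $T$. □

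### 3.4. Completing the proof

It remains to remove the tables and periods from the window, so that Corollary 6 applies.

**Lemma 8.** *If $F$ satisfies (6), then $\Psi(F)\ge-11\eta\,\Psi^-(F)$.*

**Proof.** Under $\mathbb E_z$ and given $\mathcal E$, the following three objects are independent: the blocks and labeling of the window, the labeling of the near elements, and the far blocks. The laws of the last two, and the law of $\mathcal E$, do not depend on $z$. Average $F_1$ over the second object and $F_2$ over the third. This turns $F$ into a product
$$\Phi=\alpha(a,L)\,\beta(\sigma,\tau),$$
where from now on $a,L,\tau$ refer to the window only. The numbers $\Psi(F)$ and $\Psi^-(F)$ are the means over $\mathcal E$ of $\Psi(\Phi)$ and $\Psi^-(\Phi)$.

Fix $\mathcal E$. Call $v\in U$ *exposed* if the conditional $\nu$-probability of $L_v$, given $a$ and the other tables of the window, exceeds $\Theta/q^T$. Call $j\in[W]$ exposed if the conditional $\nu$-probability of $\tau_j$, given $\sigma$ and the other periods of the window, exceeds $\Theta/T$. Undefined conditional probabilities count as zero. The set $Z$ of exposed elements depends only on $(a,L)$, and the set $Z'$ of exposed indices only on $(\sigma,\tau)$. Put
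$$I=Z'\cup\{j:S_j\cap Z\ne\emptyset\},\qquad Y=\bigcup_{j\in I}S_j,$$
and define the *record* $\pi=(Z,Z',(S_j,\tau_j)_{j\in I},L_Y)$.

Having a given record is a condition on $(a,L)$ together with a condition on $(\sigma,\tau)$. Multiplying $\alpha$ and $\beta$ by the indicators of these conditions gives $\Phi=\sum_\pi\alpha_\pi\beta_\pi$. With the other data fixed, the values that make a coordinate exposed have density at most $1/\Theta$. So Lemma 7(iii) gives, after averaging over $\mathcal E$,
$$\nu(I\not\subseteq D)\le2\eta.\tag{9}$$

For each $a$, truncate $\alpha_\pi$ at density $1/\Theta'$ as a function of the tables outside $Y$. For each $\sigma$, truncate $\beta_\pi$ at density $1/\Theta'$ as a function of the periods outside $I$. Call the results $\alpha'_\pi$ and $\beta'_\pi$. We claim that
$$\nu(\text{one of the two factors is changed})\le2\eta.\tag{10}$$

To see this, fix $Z\subseteq Y\subseteq U$. For $v\notin Y$, let $p_v$ be the conditional probability of $L_v$ given $a$, $L_Y$ and the earlier tables outside $Y$. Let $p'_v$ be its conditional probability given $a$ and all other tables. Since $\mathbb E_\nu(p_v/p'_v)\le1$, for any $0<\kappa<1$ we have $p_v\le p'_v/\kappa$ for all $v$, except with probability $B\kappa$. If this holds and the exposed set is $Z$, then $\prod p_v$ is at most $(\Theta/\kappa)^B$ times the uniform probability. The truncation affects a set of density less than $1/\Theta'$ that is determined by $(a,Z,Y,L_Y)$. Summing over $Z$ and $Y$, the first factor is changed with probability at most
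$$4^B\big(B\kappa+(\Theta/\kappa)^B/\Theta'\big).$$
This is at most $\eta$ for small $\kappa$ and large $\Theta'$, independently of $T$. The same argument applies to the periods, and (10) follows.

Next fix $\pi$, $a$ and $\sigma$. Given the periods, the tables outside $Y$ have a density $\chi_\tau$ with respect to the uniform distribution; it prescribes one entry of each table. For uniform tables we have $\mathbb E\chi_\tau=1$ and
$$\mathbb E\,\chi_\tau\chi_{\tau'}=q^{k\,|\{j\notin I\,:\,\tau_j=\tau'_j\}|}.$$
Two independent choices of the periods agree somewhere with probability at most $W/T$. The Cauchy–Schwarz inequality therefore gives, for uniform free tables and periods,
$$\big|\mathbb E\,\alpha'_\pi\beta'_\pi(\chi_\tau-1)\big|\le\max\alpha'_\pi\,\max\beta'_\pi\,\sqrt{Wq^B/T}\le\eta\,\mathbb E\alpha'_\pi\,\mathbb E\beta'_\pi .$$
The last step uses the truncation and $T\ge Wq^B\Theta'^4/\eta^2$.

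Put $\bar\beta_\pi(\sigma)=T^{-|I|}\,\mathbb E\beta'_\pi$. Let $\bar\alpha_\pi(a)$ be $\mathbb E\alpha'_\pi$ times the probability that uniform tables fitting the recorded blocks equal $L_Y$. This probability depends only on $a$ and $\pi$. We have shown that
$$(1-\eta)\,\bar\alpha_\pi\bar\beta_\pi\ \le\ \mathbb E(\alpha'_\pi\beta'_\pi\mid a,\sigma)\ \le\ (1+\eta)\,\bar\alpha_\pi\bar\beta_\pi,\tag{11}$$
where the expectation is over uniform periods and fitting tables.

Apply Corollary 6 to each $\bar\alpha_\pi\bar\beta_\pi$, obtaining sets $\mathcal L_\pi$ and $\mathcal L_\pi(a)$. Call an outcome with record $\pi$ *bad* if $a\in\mathcal L_\pi$ or $\sigma\in\mathcal L_\pi(a)$. Given $(\mathcal E,\mathcal M)$, a record with $I\subseteq D$ is determined by $Z$ and $Z'$, so there are at most $2^{d^*(k+1)}$ of them. For large $W$, the unions of the corresponding sets meet the density bounds in Lemma 7(i) and (ii). With (9) this gives
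$$\nu(\text{bad})\le4\eta.\tag{12}$$

By (11) and Corollary 6,
$$\begin{aligned}\Psi(\alpha'_\pi\beta'_\pi)&\ge(1-\eta)\Psi(\bar\alpha_\pi\bar\beta_\pi)-2\eta\,\Psi^-(\bar\alpha_\pi\bar\beta_\pi)\\&\ge-\Psi^-(\alpha_\pi\beta_\pi\mathbf 1_{\rm bad})-5\eta\,\Psi^-(\alpha_\pi\beta_\pi).\end{aligned}$$
Also $\Psi\ge-\Psi^-$ on the nonnegative function $\alpha_\pi\beta_\pi-\alpha'_\pi\beta'_\pi$. Sum over $\pi$ and average over $\mathcal E$. By (10) and (12), we obtain $\Psi(F)\ge-(2\eta+4\eta+5\eta)\Psi^-(F)$. □

**Proof of Theorem 3.** Extend $M$ by zero to the plans outside $\mathcal X$. Since the plan is uniform under every $\mathbb E_z$, Lemma 4(ii) gives $\Psi(M)\le-\theta/4$. Moreover $\Psi^-(M)\le d^*b$.

Write $M/(2n_0)$ as a sum of $r$ nonnegative products $F=F_1(\omega)F_2(X)$. Averaging over the orderings of the blocks, we may assume that each $F_2$ is symmetric. Each product is at most 1. If $\mu(F)<2^{-s}$ then $\Psi(F)\ge-b2^{-s}$, and otherwise Lemma 8 applies. Hence
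$$-\theta/4\ \ge\ \Psi(M)\ \ge\ -11\eta d^*b-2n_0\,rb\,2^{-s}.$$
By the choice of $\eta$, we get $r\ge\theta2^s/(16n_0b)$. This exceeds $2^{(1-10\varepsilon)n_0}$ for large $m$. □

## 4. Related polytopes

Summing variables over periods maps $P^n_n$ onto $P^n_T$, and a 0–1 cost vector for $P^n_T$ pulls back to a 0–1 cost vector for $P^n_n$. The upper bound in Theorem 1 holds for every $T\le n$. We thus obtain the statement in the title.

**Corollary 9.** *For each fixed $0<\theta\le1$, both $\operatorname{xc}(P^n_n)$ and $\operatorname{xc}_\theta(P^n_n)$ lie between $2^{n-o(n)}$ and $n^22^n$.*

Next we consider two polytopes built from $Q^n_p$, where $n=Tp$. Let $\Pi_{p,T}$ be the convex hull of the vectors $(x^1,\dots,x^T)$ in which the $x^\tau$ are incidence vectors of node-disjoint $p$-cycles of $K_n$. It models $T$ vehicles with different cost matrices.

For the second polytope, partition the nodes of $K_n$ into $p$ clusters of size $T$. Let $\Gamma_{p,T}$ be the convex hull of the $p$-cycles that meet every cluster. This is the directed equality generalized traveling salesman polytope. Its vertices are the colorful cycles of color coding [1], which Kaibel et al. [15] use to formulate cycle polytopes.

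**Theorem 10.** *For every $\delta>0$ and $0<\theta\le1$ there is $T_0$ such that, for each fixed $T\ge T_0$ and all sufficiently large $p$,*
$$2^{(1-\delta)n}\le \operatorname{xc}_\theta(\Pi_{p,T})\le \operatorname{xc}(\Pi_{p,T})=O(n^32^n),$$
$$2^{(1-\delta)p}\le \operatorname{xc}_\theta(\Gamma_{p,T})\le \operatorname{xc}(\Gamma_{p,T})=O(n^32^p).$$

**Proof.** For the upper bounds, use the network whose states record the visited nodes (or clusters), the first node of the current cycle and the current node.

For $\Pi_{p,T}$, take $V$ and $\mathcal X$ as in the proof of Theorem 1. Let the arc $(u,v)$ cost 1 for the $\tau$th cycle if (1) holds, and 0 otherwise. A cycle of cost zero has total charge zero, so every solution costs at least 1. Given a plan, form the $\tau$th cycle from the blocks with $\tau_j=\tau$ and from cities outside $V$. For a fitting labeling this solution costs $|z|$.

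For $\Gamma_{p,T}$, let $V$ consist of $k\lfloor p/k\rfloor$ clusters, and give the other clusters zero charges and tables. Write the nodes as $(v,\tau)$. Let the arc from $(u,\tau)$ to $(v,\tau')$ cost 1 if $L_u(\tau)+a_u\ne L_v(\tau')$, and 0 otherwise. Again every solution costs at least 1. Given any plan, visit its blocks one after another, using the nodes $(v,\tau_j)$ for block $j$. For a fitting labeling the cost is $|z|$.

In both cases order the blocks by their least elements and apply Theorem 3 as before. □

The set cover conjecture of Cygan et al. [7] asserts that the base 2 of dynamic programming cannot be improved uniformly over all bounds on the size of the sets. For linear formulations of the partitioning version, the corresponding statement holds unconditionally.

**Corollary 11.** *Let $S^n_k$ be the convex hull of the incidence vectors of the partitions of an $n$-set into $k$-sets, with one coordinate for each $k$-set. For every $\delta>0$ and $0<\theta\le1$, every sufficiently large fixed $k$, and all sufficiently large multiples $n$ of $k$,*
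$$2^{(1-\delta)n}\le \operatorname{xc}_\theta(S^n_k)\le \operatorname{xc}(S^n_k)\le n^k2^n.$$

**Proof.** The upper bound comes from the network whose states are the covered subsets. For the lower bound, let a $k$-set $S$ cost 1 if $a(S)\ne0$ and 0 otherwise. The partition underlying a plan costs $|z|\ge1$, so Theorem 3 applies. □

*Notes:* The thresholds for $T$ and $k$ given by the proof are very large. For exact formulations, adding 1 to every arc cost shows that the lower bounds already arise from costs in $\{1,2\}$, which satisfy the triangle inequality. The bounds for an arbitrary factor $\theta$ use costs that need not satisfy it. We make no claim about semidefinite formulations. The case $T=1$, that is, whether the asymmetric traveling salesman polytope has an extended formulation of size $(2-\delta)^n$ for some $\delta>0$, is not settled here.
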